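# Fidelity of local measurements on a pure state beyond the leading order

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown pure state in dimension $d$ is to be reconstructed from $N$ copies, each of them measured once. Such local schemes are known to match the collective fidelity $(N+1)/(N+d)$ at order $1/N$. We determine the order of the remaining gap. With adaptive von Neumann measurements it is $O(1/N^3)$, so the collective bound is also saturated at order $1/N^2$. This rate is optimal: measuring just the first copy individually already costs $[d(d-1)-o(1)]/N^3$. Without adaptation the smallest gap is $[d(d-1)+o(1)]\ln N/N^2$.

## 1. Introduction

A finite number of copies determines a quantum state only approximately. For a completely unknown pure state in dimension $d$, the largest average fidelity attainable with $N$ copies is [1–3]

$$F_{\rm CM}=\frac{N+1}{N+d}.$$

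It is reached by a collective measurement (CM) on all the copies. Measuring the copies one by one is much easier, and this raises three questions: *i*) how much fidelity is lost if the measurements are fixed in advance, *ii*) how much of it is recovered by adapting them to earlier outcomes, and *iii*) what causes the loss that remains?

At leading order nothing is lost. Hayashi [2] found that the covariant single-copy measurement has the same first-order error as the CM. Gill and Massar [4] attained this error with a two-stage scheme. For qubits, Bagan, Baig, Monras and Muñoz-Tapia [5,6] obtained $F=1-1/N+\cdots$ with adaptive von Neumann measurements, and Ref. [7] obtained the same with random directions. Much less is known about the next terms. Hayashi left open whether the agreement persists at second order. A recent asymptotic analysis of a three-stage protocol [8] gives a correction of order $N^{-5/3}$. For three qubits, Yi *et al.* [9] computed the exact loss when one copy is measured before the other two.

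Here we answer the three questions for every fixed $d\ge2$. A scheme is *local* if each copy is measured once, by itself, in a way that may depend on earlier outcomes. It is *fixed* if there is no such dependence. For a qubit, where $F_{\rm CM}=1-1/N+2/N^2-4/N^3+\cdots$, the optimal fidelities turn out to be

$$F_{\rm fix}=1-\frac1N-[2+o(1)]\frac{\ln N}{N^2},\qquad F_{\rm loc}=1-\frac1N+\frac2{N^2}-\frac{a_N}{N^3},$$

with $a_N$ bounded and $\liminf a_N\ge6$. The schemes we construct use von Neumann measurements only, while the impossibility bounds allow arbitrary generalised measurements (POVMs).

Section 2 expresses the gap to $F_{\rm CM}$ exactly as a mean square. Section 3 treats fixed measurements, and Section 4 contains the main result, on adaptive ones. Section 5 lists what remains open.

## 2. Optimal guess

The state is a unit vector $n\in\mathbb C^d$ with the invariant prior $dn$. The outcome $x$ has probability $p_n(x)$ and leads to a guess $M(x)$, also a unit vector. The fidelity is

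$$F=\sum_x\int dn\,p_n(x)\,|\langle n|M(x)\rangle|^2. \tag{1}$$

For continuous outcomes, sums are to be read as integrals. Splitting POVM elements into rank-one pieces, with the guess unchanged, does not alter $F$. We therefore assume that all measurements have rank one. Then $p_n(x)=|\langle\psi_x|n^{\otimes N}\rangle|^2$, where the $\psi_x$ resolve the identity of the symmetric subspace, of dimension $d_N=\binom{N+d-1}{d-1}$. A randomised scheme is an average of deterministic ones, at least one of which performs as well as the average.

We write $\mathbb E$ for the full expectation, $\mathbb E_n$ for the expectation given $n$, $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|=(\mathbb E|\cdot|^2)^{1/2}$. We put $\Pi_v=1-|v\rangle\langle v|$ and $\kappa=d(d-1)$. The positive constants $C,c$ may change from line to line and depend only on $d$, unless stated otherwise.

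In a local scheme the outcome on copy $k$ is a POVM element proportional to a projector $|m_k\rangle\langle m_k|$. Define

$$G=\sum_{k=1}^N\frac{m_k}{\langle n|m_k\rangle},\qquad Z=|\Pi_M G|. \tag{2}$$

Thus $Z$ is the distance from $G$ to the complex line spanned by the guess.

**Lemma 1.** *Let $\hat N_v$ be the number operator of the mode $v$ on the symmetric subspace. For any measurement and any guess,*

$$F_{\rm CM}-F=\frac1{(N+d)\,d_N}\sum_x\langle\psi_x|N-\hat N_{M(x)}|\psi_x\rangle. \tag{3}$$

*For a local scheme,*

$$F_{\rm CM}-F=\frac{\mathbb E Z^2}{(N+d)(N+d-1)}. \tag{4}$$

*Proof.* Fix $x$, take $M(x)$ as the first basis vector, and write $P(n)=\langle\psi_x|n^{\otimes N}\rangle=\sum_\alpha c_\alpha n^\alpha$. The monomials are orthogonal, with $\int dn\,|n^\alpha|^2=\alpha!(d-1)!/(|\alpha|+d-1)!$. Put $q_\alpha=|c_\alpha|^2\int dn\,|n^\alpha|^2$, so that $d_Nq_\alpha$ is the weight of $\psi_x$ on the occupation numbers $\alpha$. Then

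$$\int dn\,|n_iP|^2=\sum_\alpha q_\alpha\frac{\alpha_i+1}{N+d},\qquad \int dn\,|\partial_iP|^2=(N+d-1)\sum_\alpha q_\alpha\alpha_i .$$

Summing the first formula over $i\ge2$ and over $x$ gives (3). In a local scheme $P\propto\prod_k\langle m_k|n\rangle$, so $\partial_iP=P\,\overline{G_i}$, and the second formula gives (4). ∎

Equation (3) is a form of the usual derivation of the CM bound [2,7]. By (4), the optimal guess is the one that best predicts the direction of $G$. The vector $G$ is familiar from the maximum likelihood equations [10].

We shall write

$$y_k=|\langle n|m_k\rangle|^2,\qquad w_k=\frac{m_k}{\langle n|m_k\rangle}-n,\qquad S=\sum_kw_k=G-Nn .$$

Then $w_k\perp n$ and $|w_k|^2=1/y_k-1$. Given $n$, the earlier outcomes and the $k$th POVM, completeness of that POVM yields

$$\mathbb E[w_k\,|\cdots]=0,\qquad \mathbb E[\,|w_k|^2\,|\cdots]\le d-1. \tag{5}$$

The squared overlap of a fixed vector with a uniformly random one has density $(d-1)(1-y)^{d-2}$. Hence $y_k$ has density

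$$\kappa\,y(1-y)^{d-2} \tag{6}$$

whenever the POVM is fixed and $n$ is random, or $n$ is fixed and the basis is Haar random. In these cases $\mathbb E|w_k|^4$ diverges logarithmically. This divergence is the source of the logarithm in the next section.

## 3. Fixed local measurements

Let $F_{\rm fix}$ be the supremum of (1) over fixed local schemes.

**Theorem 1.** *As $N\to\infty$,*

$$F_{\rm fix}=F_{\rm CM}-[\kappa+o(1)]\frac{\ln N}{N^2}. \tag{7}$$

*This holds both for von Neumann measurements and for arbitrary POVMs.*

For the single-copy scheme of Ref. [2], the answer to Hayashi's second-order question is therefore negative. His figure of merit, the squared Fubini–Study distance, is at least the infidelity, and its collective optimum is $(d-1)/N+O(N^{-2})$ [2, Eq. (10)].

By (4), we must show that the smallest value of $\mathbb EZ^2$ is $[\kappa+o(1)]\ln N$.

### 3.1 Bound for all fixed schemes

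The argument is an integration by parts in the spirit of the van Trees inequality [11], carried out at second order. Complete $n$ to a Haar random orthonormal frame $(n,e_1,\dots,e_{d-1})$. Let $X_i$ be the invariant complex vector field on $U(d)$ with

$$X_i\langle n|=\langle e_i|,\qquad X_i|e_j\rangle=-\delta_{ij}|n\rangle,\qquad X_i\langle e_j|=0,\qquad X_i|n\rangle=0 .$$

The Haar integrals of $X_if$ and $\bar X_if$ vanish for smooth $f$. We write $\nabla$ for the list of all the $X_i$ and $\bar X_i$. The indices $i,j,l$ denote components in the frame. For a single outcome $m$ we have $w_j=\langle e_j|m\rangle/\langle n|m\rangle$, and

$$X_iw_j=-w_iw_j,\qquad \bar X_iw_j=-\delta_{ij},\qquad X_iy=yw_i . \tag{8}$$

Thus $p=p_n(x)$ satisfies $X_ip=pS_i$. In particular $pS_i$ is smooth.

*Step 1: linearisation.* Put $U_j=S_j-N\langle e_j|M\rangle\langle M|n\rangle$. We claim that

$$\|U\|\le(1+N^{-1/3})\|Z\|+C. \tag{9}$$

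Let $\alpha=|\Pi_Mn|=|\Pi_nM|$. The $e_j$ component of $\Pi_MG$ is $U_j-\langle e_j|M\rangle\langle M|S\rangle$, so $|U|\le Z+\alpha|S|$. Also $N\alpha\le Z+|S|$.

Write $S=S'+S''$, where $S'$ is the sum of the vectors $w_k1_{\{y_k\ge1/N\}}$, each centred given $n$. By (5) and (6), $\|S''\|^2\le\kappa$. Given $n$, the terms of $S'$ are independent, have length at most $2\sqrt N$, and have total variance at most $(d-1)N$. Bernstein's inequality gives $\mathbb E|S'|^8\le CN^4$. Distinguishing whether or not $|S'|\le N^{2/3}$, we find

$$\alpha|S|\le|S''|+N^{-1/3}(Z+|S''|)+\frac{|S'|^2}{N}+\frac{|S'|^4}{N^2},$$

and (9) follows.

*Step 2: integration by parts.* Let $A=\sum_kw_k\otimes w_k$. Then $X_iU_j=-A_{ij}$, whatever the guess. For any smooth bounded tensor $\Phi_{ij}$ depending on the frame and on $x$, integration of $X_i(pU_j\bar\Phi_{ij})$ gives

$$|\mathbb E\langle\Phi|A\rangle|\le\|U\|\,(\|H\|+C\|\nabla\Phi\|),\qquad H_j=\sum_iS_i\bar\Phi_{ij}.$$

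Likewise, integration of $\bar X_l(pS_if)$ gives

$$\mathbb E[S_i\bar S_lf]=N\delta_{il}\,\mathbb Ef-\mathbb E[S_i\bar X_lf].$$

Take $f=|\Phi|^2$ and sum over $i=l$. Then $J=\||S||\Phi|\|$ obeys $J^2\le(d-1)N\|\Phi\|^2+CJ\|\nabla\Phi\|$, so $J\le C(\sqrt N\|\Phi\|+\|\nabla\Phi\|)$. Next take $f=\bar\Phi_{ij}\Phi_{lj}$ and sum over all indices, to get $\|H\|^2\le N\|\Phi\|^2+CJ\|\nabla\Phi\|$. Altogether,

$$|\mathbb E\langle\Phi|A\rangle|\le\|U\|\left(\sqrt N\|\Phi\|+C\|\nabla\Phi\|\right). \tag{10}$$

*Step 3: the test tensor.* We choose the smooth tensor

$$\Phi=\sum_k\phi(m_k),\qquad \phi=\theta(y)\,w\otimes w,\qquad \theta(y)=\frac{y^2}{(y+1/N)^2},$$

and put $q=\|\Phi\|/\sqrt N$. By (6), $\mathbb E|\phi|^2=\kappa\ln N+O(1)$, and by (5), $|\mathbb E_n\phi|\le d-1$. Since the outcomes are independent given $n$,

$$q^2\ge\kappa\ln N-C .$$

Suppose that $|h(m)|\le h_0(y)$, and let $\Sigma=\sum_kh(m_k)$. Then

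$$\|\Sigma-\mathbb E_n\Sigma\|^2\le CN\int_0^1y\,h_0^2\,dy,\qquad \|\mathbb E_n\Sigma\|^2\le CN^2\int_0^1y^2h_0^2\,dy. \tag{11}$$

The first bound follows from independence and (6). The second is Minkowski's inequality, since the weights of each POVM add up to $d$.

From (8),

$$\begin{aligned}
X_l\phi_{ij}&=(y\theta'-2\theta)w_iw_jw_l,\\
\bar X_l\phi_{ij}&=y\theta'w_iw_j\bar w_l-\theta(\delta_{il}w_j+\delta_{jl}w_i),\\
X_l(y\phi_{ij})&=y(y\theta'-\theta)w_iw_jw_l .
\end{aligned}$$

Let $\Psi=\mathbb E_n\Phi$. Using $|w|^2\le1/y$ and $|y\theta'|,|y^2\theta''|\le C\theta$, we apply (11) three times.

- With $h_0=C\theta y^{-3/2}$, we get $\|\nabla\Phi-\mathbb E_n\nabla\Phi\|\le CN$.
- With $h_0=C(1+\theta')y^{-1/2}$, we see that $\mathbb E_n\bar X_l\Phi$ and $\mathbb E_nX_l\Phi-2X_l\Psi$ have norm at most $CN$.
- With $h=y^{-1}\bar X_lX_l(y\phi)$ and $h_0=C\theta y^{-2}$, we get $\|\bar X_lX_l\Psi\|\le CN^{3/2}$.

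A further integration by parts gives $\|X_l\Psi\|^2\le\|\Psi\|\,\|\bar X_lX_l\Psi\|\le CN^2q$. Hence

$$\|\nabla\Phi\|\le CN(1+\sqrt q). \tag{12}$$

Finally, (11) with $h_0=(1-\theta)/y$ gives $\|\mathbb E_n(A-\Phi)\|\le C\sqrt N$. In $\mathbb E_n\langle\Phi|A-\Phi\rangle$ the terms involving a single copy are nonnegative. The other terms factorise, and by (5) their sum is $\langle\Psi|\mathbb E_n(A-\Phi)\rangle+O(N)$. Therefore

$${\rm Re}\,\mathbb E\langle\Phi|A\rangle\ge N(q^2-Cq-C). \tag{13}$$

Equations (10), (12) and (13) imply $\|U\|\ge q-C\sqrt q$ for large $N$. With (9), this gives $\mathbb EZ^2\ge[\kappa-o(1)]\ln N$, uniformly over fixed schemes.

### 3.2 Random bases

Measure each copy in an independent Haar random basis, as in Refs. [2,7]. Given $n$, the $m_k$ are independent with density $d|\langle n|m\rangle|^2$. We estimate each term of $G$ by replacing $n$ with a preliminary guess that does not use the corresponding copy.

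*One copy.* For a unit vector $\eta$ let

$$r(m,\eta)=\frac1{|\langle\eta|m\rangle|^2+1/N},\qquad g(m,\eta)=r\,\langle m|\eta\rangle\,m,\qquad \Delta(m,\eta)=g-\frac m{\langle n|m\rangle}.$$

If $\eta$ is fixed, $\langle n|\eta\rangle\ge0$ and $\delta=|\eta-n|$, then

$$\begin{gathered}
\mathbb E_nr\le C(1+\delta^2\ln N),\qquad |\mathbb E_n\Delta|\le C(\delta^2+1/N),\\
\mathbb E_n|\Delta|^2\le d\,\delta^2\ln(N+1)+C(\delta^4+1/N).
\end{gathered} \tag{14}$$

To see this, write $n=u\eta+sv$ with a unit vector $v\perp\eta$, $u=1-\delta^2/2$ and $0\le s\le\delta$. Put $a=\langle\eta|m\rangle$ and $b=\langle v|m\rangle$. The first bound follows from $|\langle n|m\rangle|^2\le2|a|^2+2\delta^2$.

For the second, phase invariance gives $\mathbb E_n(m/a)=\eta+usv=n+O(\delta^2)$. Moreover $|g-m/a|=r/(N|a|)$ has mean at most $2d(1/N+\delta^2)\int dm/|a|$, and this integral is finite.

For the third,

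$$\mathbb E_n|\Delta|^2=d\int dm\,(u|a|^2r-1)^2+d\,s^2\int dm\,|a|^2|b|^2r^2 .$$

The first integral is $O(\delta^4+1/N)$. Given $|a|^2=y$, the mean of $|b|^2$ is $(1-y)/(d-1)$, so the second integral is at most $\int_0^1dy/(y+1/N)=\ln(N+1)$.

*Preliminary guesses.* Fix an integer $B$ and a guess based on $B$ of these measurements, with fidelity $F_B>1/d$. Constants may depend on this choice for the rest of the subsection. Make the guess covariant by applying a Haar random unitary to the data and undoing it on the result. Its projector then has mean $\lambda|n\rangle\langle n|+(1-\lambda)/d$, where $\lambda=(dF_B-1)/(d-1)>0$.

Form $\lfloor N/B\rfloor$ disjoint blocks of $B$ copies and compute such a projector independently for each block. Let $\eta_k$ be the top eigenvector of the average of these projectors, omitting any block that contains $k$. Define $\eta_{jk}$ by omitting any block that contains $j$ or $k$. For the analysis, choose phases so that these vectors have nonnegative overlap with $n$.

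Outside an event of probability $Ce^{-cN}$, all these averages lie in a small ball about their mean. There the top eigenvector is a smooth function of the deviation $D$, equal to $n+\Pi_nDn/\lambda+O(|D|^2)$. Outside that event we therefore have $|\eta_k-\eta_{jk}|\le C/N$. A block projector $Q$ satisfies $\mathbb E|\Pi_nQn|^2\le1-F_B$. Consequently

$$\mathbb E|\eta_k-n|^2\le\frac{\beta+o(1)}N,\qquad \beta=\frac{B(1-F_B)}{\lambda^2}, \tag{15}$$

and the fourth moments of $|\eta_k-n|$ and $|\eta_{jk}-n|$ are $O(N^{-2})$.

*The error.* Let $\hat G=\sum_kg(m_k,\eta_k)$, so that $\hat G-G=\sum_k\Delta(m_k,\eta_k)$. Let $\tilde\Delta(m,\eta)$ be $\Delta(m,\eta)$ minus its mean over $m$ at fixed $\eta$ and $n$. By (14), the subtracted means contribute $O(1)$ to $\|\hat G-G\|$. By (14) and (15), the diagonal terms of $\|\sum_k\tilde\Delta(m_k,\eta_k)\|^2$ add up to at most $[d\beta+o(1)]\ln N$.

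For $j\ne k$, the centring gives

$$\mathbb E\langle\tilde\Delta(m_j,\eta_j)|\tilde\Delta(m_k,\eta_k)\rangle=\mathbb E\langle D_j|D_k\rangle,\qquad D_i=\tilde\Delta(m_i,\eta_i)-\tilde\Delta(m_i,\eta_{jk}).$$

The gradient of $g$ in $\eta$ is at most $r$, and $r$ changes by a bounded factor over distances $O(N^{-1/2})$. Outside the exceptional event,

$$|D_i|\le\frac CN\left[r(m_i,\eta_{jk})+\mathbb E_nr(\cdot,\eta_{jk})\right],$$

and $|D_i|\le C\sqrt N$ always. The two brackets, for $i=j$ and $i=k$, are independent given $n$ and $\eta_{jk}$. By (14), each off-diagonal term is therefore $O(N^{-2})$. Hence

$$\|\hat G-G\|^2\le[d\beta+o(1)]\ln N. \tag{16}$$

The phases used above depend on $n$. The actual guess is the direction of $\sum_kg(m_k,\eta_k)$, computed with $\langle\eta_1|\eta_k\rangle\ge0$. Outside the exceptional event, and up to a common phase, this changes each phase by $O(1/N)$. Since $\mathbb E|g|^2\le\mathbb Er\le C$, the sum changes by $O(1)$ in the norm $\|\cdot\|$. Thus $\mathbb EZ^2$ also obeys the bound (16).

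First take $B=1$ and the guess $m_1$, for which $F_1=2/(d+1)>1/d$. By (4), random bases then achieve $F_{\rm CM}-O(\ln N/N^2)$. Now use this improved guess on each block. As $B\to\infty$ we have $\lambda\to1$ and $\beta\to d-1$, so $d\beta\to\kappa$. This proves Theorem 1. ∎

## 4. Optimal local measurements

We now allow each measurement to depend on the earlier outcomes. Let $F_{\rm loc}$ be the supremum of (1) over adaptive von Neumann schemes.

**Theorem 2.** *For every $d\ge2$ there is a constant $C_d$ such that*

$$\frac{\kappa-o(1)}{N^3}\le F_{\rm CM}-F_{\rm loc}\le\frac{C_d}{N^3}. \tag{17}$$

*The left inequality holds for every scheme that applies a POVM to one copy and then, depending on the outcome, any collective measurement to the other $N-1$.*

### 4.1 The cost of the first measurement

The first outcome makes the likelihood vanish on a hyperplane, and no later measurement can remove this zero.

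Let the first outcome be $c_m|m\rangle\langle m|$, where $\sum_mc_m=d$. Let $Q_j$ project onto $\hat N_m=j$. The vectors $\psi_x$ that follow this outcome satisfy $\sum_x|\psi_x\rangle\langle\psi_x|=c_m\hat N_m/N$. Hence $Q_0\psi_x=0$. Since ${\rm tr}\,Q_1=\binom{N+d-3}{d-2}$, summing over all first outcomes gives

$$\frac1{d_N}\sum_x|Q_1\psi_x|^2=\frac{\kappa}{(N+d-1)(N+d-2)}. \tag{18}$$

Fix $x$, and put $h_x=\langle\psi_x|N-\hat N_M|\psi_x\rangle$ and $s=|\langle m|M\rangle|^2$. We bound $|Q_1\psi_x|$ in two ways.

If $s\le N^{-1/2}$, let $v$ be the unit vector along $\Pi_Mm$. Then $v=\sqrt{1-s}\,m+u$ with $u\perp m$. In terms of annihilation operators, and because $Q_0\psi_x=0$,

$$h_x\ge|a_v\psi_x|^2\ge|Q_0a_v\psi_x|^2=(1-s)|a_mQ_1\psi_x|^2=(1-s)|Q_1\psi_x|^2 .$$

If $s>N^{-1/2}$, note that the part of $\psi_x$ orthogonal to $M^{\otimes N}$ has squared norm at most $h_x$, while

$$|Q_1M^{\otimes N}|^2=Ns(1-s)^{N-1}\le Ne^{-(N-1)/\sqrt N}\equiv\omega_N^2 .$$

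In both cases,

$$|Q_1\psi_x|\le\sqrt{\frac{h_x}{1-N^{-1/2}}}+\omega_N|\psi_x| .$$

Now $\sum_x|\psi_x|^2=d_N$ and $\omega_N=o(1/N)$. Minkowski's inequality and (18) give $\sum_xh_x/d_N\ge[\kappa-o(1)]/N^2$. By (3), this is the left inequality of (17).

### 4.2 The adaptive scheme

The scheme has two tasks. It must make outcomes nearly orthogonal to $n$ very rare, starting from the first copies. It must also cancel the first two derivatives with respect to $n$ that prevent the direction of $G$ from being predicted.

For a unit vector $\eta$, put $v(m)=m/\langle\eta|m\rangle-\eta\in\eta^\perp$, with $v(m)=0$ if the denominator vanishes. For an orthonormal basis $e=\{e_a\}$ define

$$\mu(e)=\sum_a|\langle\eta|e_a\rangle|^2\left(v(e_a)^{\otimes2},\,v(e_a)^{\otimes3}\right)\in\mathcal Y\equiv{\rm Sym}^2(\eta^\perp)\oplus{\rm Sym}^3(\eta^\perp).$$

For a POVM, the vanishing of the first component is the condition of Fisher symmetry [12]. Here we steer the *observed* sums of both tensors towards zero.

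**Lemma 2.** *There are $\gamma>0$, $0<\sigma<1/(4\sqrt d)$ and a finite list of bases, all with $\min_a|\langle\eta|e_a\rangle|\ge2\sigma$, such that for every $Y\in\mathcal Y$ some basis in the list satisfies*

$${\rm Re}\langle Y|\mu(e)\rangle\le-2\gamma|Y|. \tag{19}$$

*The constants depend only on $d$.*

*Proof.* By covariance we may take $\eta$ real. Consider a real basis none of whose vectors is orthogonal to $\eta$. The first component of $\mu$ is $\sum_a(\Pi_\eta e_a)^{\otimes2}$, the identity tensor of the real hyperplane, which is nonzero. The second is $\sum_a(\Pi_\eta e_a)^{\otimes3}/\langle\eta|e_a\rangle$. It diverges when exactly one overlap tends to zero, so it too is nonzero for some basis.

Both symmetric powers are irreducible under $U(\eta^\perp)$. Hence, given $Y\neq0$, there is a basis with nonzero overlaps for which at least one of the two terms of $\langle Y|\mu(e)\rangle$ is nonzero. Multiplying $\eta^\perp$ by $e^{i\varphi}$ multiplies these terms by $e^{2i\varphi}$ and $e^{3i\varphi}$. The real part of their sum is a nonzero trigonometric polynomial with mean zero, so it is negative for some $\varphi$. Compactness of the unit sphere of $\mathcal Y$ now provides the finite list and the constants. ∎

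Let $\nu_\eta$ be the Haar measure on bases, conditioned on $\min_a|\langle\eta|e_a\rangle|>2\sigma$. This condition defines a nonempty open set. On Hermitian matrices, the map

$$\Gamma_\eta(\rho)=\int\nu_\eta(de)\sum_a\langle e_a|\rho|e_a\rangle\,|e_a\rangle\langle e_a|$$

is positive definite, because a nonzero Hermitian form cannot vanish on an open set of unit vectors. The norm of its inverse does not depend on $\eta$. We use it for linear inversion, as is customary with randomised measurements [13].

Take $N$ large, and set

$$\epsilon=\min\{1/16,\ \gamma\sigma^3/128\},\qquad K=\lfloor\epsilon N\rfloor,\qquad T=\lfloor N^{1/3}\rfloor .$$

The scheme has three parts.

*a) Locating the state.* Start from any $\eta_0$. For $k\le K$, measure copy $k$ in a basis drawn from $\nu_{\eta_{k-1}}$. Let $\eta_k$ be a top eigenvector of

$$\rho_k=\frac1k\sum_{j\le k}\Gamma_{\eta_{j-1}}^{-1}(|m_j\rangle\langle m_j|).$$

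*b) Feedback.* Fix $\eta=\eta_K$, and put $v_j=v(m_j)$ for all outcomes, past and future. For $k\ge K$ let

$$Y_k=\Big(\sum_{j\le k}v_j^{\otimes2},\ \sum_{T<j\le k}v_j^{\otimes3}\Big).$$

Measure copy $k+1$ in the basis that Lemma 2 assigns to $Y_k$. The first $T$ outcomes are left out of the cubic sum because their contribution can be too large to cancel.

*c) Guess.* Put $b=\sum_{k\le N}v_k$ if $|\sum_{k\le T}v_k|\le\sqrt N$, and $b=0$ otherwise. Guess $M\propto N\eta+b$.

### 4.3 Asymptotic fidelity

By (4), it suffices to prove $\mathbb EZ^2\le C/N$.

Let $\mathcal F_k$ comprise $n$ and the first $k$ bases and outcomes. Put

$$t_k=\frac1{|\langle n|m_k\rangle|},\qquad \delta_k=\min_\varphi|\eta_k-e^{i\varphi}n|,\qquad \delta=\delta_K .$$

Since $Z$ does not depend on the phase of $n$, we may take $|\eta-n|=\delta$.

*Step 1: rare outcomes.* The terms of $k(\rho_k-|n\rangle\langle n|)$ are bounded martingale differences. Also $\delta_k\le2\,\big|\rho_k-|n\rangle\langle n|\big|$, because $|\eta_k\rangle\langle\eta_k|$ is a rank-one projector closest to $\rho_k$. The Azuma–Hoeffding inequality gives

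$$\Pr(\delta_k>s)\le Ce^{-cks^2}. \tag{20}$$

The first $T$ terms shift $\rho_K$ by only $O(N^{-2/3})$. The same inequality therefore bounds every moment of $\sqrt N\delta$, conditionally on $\mathcal F_T$, by a constant.

The density of $\nu_\eta$ with respect to the Haar measure is bounded. So (6) implies

$$\Pr(t_k>s\,|\,\mathcal F_{k-1})\le Cs^{-4}\qquad(k\le K). \tag{21}$$

If $\delta_{k-1}\le\sigma$, then $t_k\le1/\sigma$ with certainty. We collect the other early outcomes in the $\mathcal F_T$-measurable variable

$$W=\frac1\sigma+\sum_{k\le T}t_k\,1_{\{\delta_{k-1}>\sigma\}} .$$

It satisfies $\sum_{k\le T}t_k^j\le T\sigma^{-j}+W^j$ for $j\ge1$. If $W>s\ge2/\sigma$, some term of the sum defining $W$ exceeds $s/(4k^2)$. By (20) and (21),

$$\Pr(W>s)\le C\sum_ke^{-ck}k^8s^{-4}\le Cs^{-4}.$$

Integrating this tail,

$$\mathbb E\big[W^6\,1_{\{W^2\le\epsilon N\}}\big]\le CN,\qquad \mathbb E\big[W^2\,1_{\{W^2>\epsilon N\}}\big]\le\frac CN. \tag{22}$$

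*Step 2: a rough bound.* Put $L=\sigma^{-3}$. Let $\mathcal R\in\mathcal F_K$ be the event that

$$\delta_k\le\min\{\sigma/2,\ \gamma/(2dL)\}\quad\text{for all }T\le k\le K .$$

By (20), $\Pr(\mathcal R^c)\le Ce^{-cT}$. We always have $Z\le\sum_kt_k$. For $k\le K$, (21) gives $\mathbb Et_k^3\le C$. For $k>K$, (5) gives $\mathbb E[t_k^2|\mathcal F_K]\le d$. By Hölder's inequality,

$$\mathbb E[Z^21_{\mathcal R^c}]\le CN^2e^{-cT}=o(1/N). \tag{23}$$

On $\mathcal R$, every vector of every basis used after step $T$ has overlap at least $\sigma$ with $n$, in modulus. Let $S_*$ be the sum of the $w_k$ over those $k>T$ whose basis has this property. By (5), it is a martingale with bounded increments. Therefore

$$\Lambda=1+\sqrt N\delta+|S_*|/\sqrt N$$

has every moment bounded by a constant, conditionally on $\mathcal F_T$.

On $\mathcal R$ we have $S_*=\sum_{k>T}w_k$, and $|v_k-w_k|\le C\delta$ for $k>T$. Hence $|b|\le C\sqrt N\Lambda$, and

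$$Z\le|G-N\eta-b|\le N\delta+|S|+|b|\le C(\sqrt N\Lambda+W)\qquad\text{on }\mathcal R. \tag{24}$$

*Step 3: the feedback.* Consider the event

$$\mathcal G=\mathcal R\cap\{W^2\le\epsilon N\}\cap\{\delta W\le1/8\}\in\mathcal F_K .$$

On $\mathcal G$ we have $t_k\le W$ for all $k$. So $|\langle\eta|m_k\rangle|\ge1/t_k-\delta\ge1/(2t_k)$, and $|v_k|\le2t_k$. In particular $|\sum_{k\le T}v_k|\le2T/\sigma+2W\le\sqrt N$, so $b=\sum_kv_k$. Moreover,

$$|Y_K|\le4W^2+12K\sigma^{-3}\le16\sigma^{-3}\epsilon N\le\gamma(N-K)/4 .$$

We now use Hajek's drift argument [14]. For $k\ge K$, the increment $D=Y_{k+1}-Y_k$ has norm at most $L$. The true outcome probabilities differ from $|\langle\eta|e_a\rangle|^2$ by at most $2\delta$. On $\mathcal G$, (19) thus gives

$$\mathbb E[{\rm Re}\langle Y_k|D\rangle\,|\,\mathcal F_k]\le(-2\gamma+2dL\delta)|Y_k|\le-\gamma|Y_k| .$$

Since $|Y+D|\le|Y|+({\rm Re}\langle Y|D\rangle+L^2/2)/|Y|$, the conditional mean of $|Y_{k+1}|-|Y_k|$ is at most $-\gamma/2$ whenever $|Y_k|\ge L^2/\gamma$. With $\tau=\gamma/(2L^2)$, Hoeffding's lemma yields

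$$\mathbb E[e^{\tau|Y_{k+1}|}\,|\,\mathcal F_k]\le e^{-\tau\gamma/4}e^{\tau|Y_k|}+e^{\tau(L^2/\gamma+L)} .$$

Iterating, and using the bound on $|Y_K|$,

$$\mathbb E[e^{\tau|Y_N|}\,|\,\mathcal F_K]\le C\qquad\text{on }\mathcal G. \tag{25}$$

*Step 4: the fine bound.* On $\mathcal G$, put $z=n/\langle\eta|n\rangle-\eta$ and $\zeta_k=\langle z|v_k\rangle$. Then $|z|\le2\delta$ and $|\zeta_k|\le4\delta W\le1/2$. From (2) we have, exactly,

$$\langle n|\eta\rangle\,G=\sum_k\frac{\eta+v_k}{1+\zeta_k}=(N-\langle z|R\rangle)\,\eta+R,\qquad R=\sum_k\frac{v_k}{1+\zeta_k}.$$

Subtracting $(1-\langle z|R\rangle/N)(N\eta+b)$, which is parallel to the guess, gives

$$Z\le2|R-b|+2|z|\,|R|\,|b|/N .$$

Expand $1/(1+\zeta_k)$ to first order for $k\le T$, and to second order for $k>T$. In $R-b$, the linear and quadratic terms are then contractions of the two components of $Y_N$ with $\bar z$. Bounding the remainders,

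$$\begin{aligned}
|R-b|&\le(|z|+|z|^2)|Y_N|+2|z|^2\sum_{k\le T}|v_k|^3+2|z|^3\sum_{k>T}|v_k|^4\\
&\le C\Lambda^3\left(\frac{1+|Y_N|}{\sqrt N}+\frac{W^3}N\right).
\end{aligned}$$

Since $|z||b|\le C\Lambda^2$ and $|R|\le|b|+|R-b|$, it follows that

$$Z\le C\Lambda^5\left(\frac{1+|Y_N|}{\sqrt N}+\frac{W^3}N\right)\qquad\text{on }\mathcal G. \tag{26}$$

*Step 5: averaging.* We split $\mathcal R$ into three parts. In each part we first condition on $\mathcal F_T$, which fixes $W$ and leaves the moments of $\Lambda$ bounded.

- On $\mathcal G$, Eqs. (25) and (26) and the Cauchy–Schwarz inequality bound the contribution to $\mathbb EZ^2$ by $C/N+CN^{-2}\,\mathbb E[W^61_{\{W^2\le\epsilon N\}}]$.
- If $W^2\le\epsilon N$ but $\delta W>1/8$, then (24) gives $Z^2\le CN\Lambda^2(8\delta W)^6\le C\Lambda^8W^6/N^2$. The contribution obeys the same bound.
- If $W^2>\epsilon N$, then (24) gives $Z^2\le C\Lambda^2W^2$. The contribution is at most $C\,\mathbb E[W^21_{\{W^2>\epsilon N\}}]$.

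By (22), each contribution is $O(1/N)$. Together with (23), this proves $\mathbb EZ^2\le C/N$. Fixing the random choices in part *a*) gives a deterministic von Neumann scheme that is at least as good. Enlarging $C_d$ covers the finitely many small $N$. This proves Theorem 2. ∎

## 5. Conclusions

Adaptive von Neumann measurements reproduce the collective fidelity of a pure state through order $1/N^2$, and no local scheme reproduces it at order $1/N^3$. Classical communication, which is unnecessary at leading order, becomes essential at the next one: without it the best gap is asymptotically $d(d-1)\ln N/N^2$. Both losses come from outcomes almost orthogonal to the signal state. A fixed scheme risks such an outcome on every copy. The adaptive scheme does so only on a bounded expected number of copies, but the risk on the first copy cannot be avoided.

Applying a common random rotation to all the measurements and to the guess makes the fidelity independent of $n$. Both theorems therefore also hold for the worst-case fidelity of randomised schemes.

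We have not determined the coefficient of $1/N^3$ in the adaptive case, nor shown that $N^3(F_{\rm CM}-F_{\rm loc})$ converges. The constant $C_d$ has not been optimised. Our bounds concern schemes that measure each copy once, and the case of states known to lie on the equator of the Bloch sphere is not treated.
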